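\documentclass[twoside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\Sph{\mathbb S}
\def\XX{\mathbb X}
\def\YY{\mathbb Y}
\def\BB{\mathbb B}
\def\EE{\mathbb E}
\def\sd{\mathsf d}
\def\bu{\mathbf u}
\def\bv{\mathbf v}
\def\TT{\mathcal T}
\def\dg{\mathsf{deg}}
\def\wor{\mathsf{wor}}
\def\disc{\mathsf{disc}}
\def\dist{\mathsf{dist}}

\title{Sharp dimension independent bounds for general shallow networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
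This paper gives a sharp form of Mhaskar's theorem on the uniform approximation of
$\int G(\circ,y)d\tau(y)$ by shallow $G$-networks with $N$ neurons on compact metric spaces.
We improve the power of $N$, and show that the new bound cannot be improved for this class of
kernels. When the kernel is equally smooth in both variables and the error is measured on the
set carrying $\tau$, we also remove the factor $\sqrt{\log N}$.

For out-of-sample extension this factor turns out to be necessary, even for ReLU networks.
For the activation $t_+^r$, $r>0$, and weights on a $q$-dimensional algebraic set, $q\ge2$, we
prove the bound $\sqrt{\log N}\,N^{-1/2-(2r+1)/(2q)}$ on the ambient space for every measure.
We prove a matching lower bound, with no restriction on the coefficients, when the weights lie
on a small sphere. One consequence is that the combinatorial discrepancy of $n$ points with
respect to balls in $\RR^q$ has the exact order $n^{1/2-1/(2q)}\sqrt{\log n}$.
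\end{abstract}

\section{Introduction}

Many models in machine learning are linear combinations of copies of one kernel, and it is a
basic question how many terms are needed for a given accuracy. When the target function is
itself an average of such copies, random sampling gives an error of about $N^{-1/2}$ with $N$
terms, whatever the number of variables \cite{barron}. Smoothness of the kernel permits a faster
rate. In manifold learning, the average is taken over a set of small dimension $q$ in a space of
larger dimension $Q$. One then wants a rate governed by $q$, both on this set (the in-sample
problem) and on the whole space (the out-of-sample problem).

Mhaskar \cite[Theorem~3.1]{mh} treated these questions together, for kernels on compact metric
spaces that are smooth everywhere and smoother away from a small exceptional set. His bound is a
power of $N$ times $\sqrt{\log N}$. Optimal bounds without the logarithm have since been found
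for powers of the ReLU on a full sphere or ball. This might suggest that the logarithm is always
an artifact of random sampling.

The purpose of this paper is to answer two questions: (1) what is the correct power of $N$ in
the general theorem, and (2) when is the logarithm needed? We find that the power can be
improved, that the logarithm disappears in the in-sample problem for kernels smooth in both
variables, and that it is really present in the out-of-sample problem. As a by-product, we
determine the order of the combinatorial discrepancy of discs and balls.

Section~\ref{techsect} reviews the earlier work in precise terms. The set-up and the theorems
are in Section~\ref{mainsect}, and their applications in Section~\ref{appsect}. The theorems are
proved in Section~\ref{pfsect}.

\section{Technical introduction}\label{techsect}

Let $\XX,\YY$ be compact metric spaces and $G\in C(\XX\times\YY)$. We write $G_x=G(x,\circ)$ and
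$G\tau(x)=\int_\YY G_x\,d\tau$, where $\tau$ is a signed Borel measure with finite total
variation $\|\tau\|_{TV}$. With $\|\cdot\|_\XX$ denoting the supremum norm, the degree of
approximation and the worst case error are
\[
\dg_N(\tau;\XX)=\inf_{a_k\in\RR,\ y_k\in\YY}\Big\|G\tau-\sum_{k=1}^Na_kG(\circ,y_k)\Big\|_\XX,
\qquad \wor_N(\XX,\YY)=\sup_{\|\tau\|_{TV}\le1}\dg_N(\tau;\XX).
\]

Suppose that $\YY$ has dimension $q$, that $G_x$ has smoothness $r$, and that it has smoothness
$R\ge r$, with constant $t^{-u}$, at distance $t$ from an exceptional set of codimension
$\kappa$. Developing an idea of Bourgain and Lindenstrauss \cite{bl}, Mhaskar obtained
\begin{equation}\label{old}
\dg_N(\tau;\XX)\le c\sqrt{\log N}\,N^{-1/2-(r+T)/q}\|\tau\|_{TV},\qquad
T=\frac\kappa2\min\Big(1,\frac{R-r}{u+\kappa/2}\Big).
\end{equation}
(In the notation of \cite{mh}, $\kappa=q-s$ and $u=R-\Gamma$.) The general theorem of Mhaskar and
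Mao \cite[Theorem~4.1]{mm} has weaker conditions on $\tau$ and explicit constants, but the same
rate. Siegel and Xu \cite{sx} obtained $N^{-1/2-r/q}$ for smoothly parametrized dictionaries in
Banach spaces of type 2, a class that excludes the uniform norm.

More is known for ridge kernels on a full sphere $\Sph^q\subset\RR^{q+1}$ or a ball. For
$|x\cdot y|$, the rate $N^{-1/2-3/(2q)}$ is due to Matou\v sek \cite{mat96} for $q\ge4$ and to
Siegel \cite{siegel} in the remaining dimensions, and it matches the lower bound of \cite{blm}.
Siegel also proved the rate $N^{-1/2-(2r+1)/(2q)}$ for the activation $t_+^r$ with integer $r$.
The kernel $|x\cdot y|^p$ with real $p$ is studied by Li, Lin and Woodruff \cite{llw}, and the
optimal order in the related embedding problem for subspaces of $L^p$ is the subject of Li's
recent paper \cite{li}. We claim no novelty for ridge kernels with $\XX=\YY=\Sph^q$.

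Our upper bounds use the scheme of \cite{mat96,siegel}: a fixed fraction of the light atoms of a
discrete measure is removed by a partial coloring, and the step is repeated. The multiscale
decomposition in $x$ and the use of a crossing distance also come from those papers. To work on
metric spaces, we replace Taylor expansions by interpolation, and we limit the distance over
which mass moves at each step.

Our main lower bound rests on a nonlinear function of a Gaussian field that has a small $L^1$
norm, and whose nonlinear part is almost annihilated by the kernel. This function is a Gaussian
analogue of a difference of Riesz products, a classical tool in discrepancy theory. A test
function with the same two features appears in Wengiel's solution \cite{wengiel} of Tusn\'ady's
problem for boxes; see also \cite{wei}. In our case, the nonlinear part is small because
four frequencies with sum zero are rarely in resonance when $q\ge2$.

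The main points of the paper are the following.
\begin{itemize}
\item The sum $u+\kappa/2$ in \eqref{old} can be replaced by $\max(u,\kappa/2)$, apart from a
further logarithm when $u=\kappa/2$. The resulting bound is sharp (Theorems~\ref{main}(a)
and~\ref{sharp}).
\item For two-sided kernels, the in-sample bound holds without the factor $\sqrt{\log N}$
(Theorem~\ref{main}(b)).
\item For $(x\cdot y)_+^r$ on algebraic sets, no condition on $\tau$ is needed
(Theorem~\ref{ridge}).
\item The out-of-sample bound for $(x\cdot y)_+^r$ is sharp, including the logarithm
(Theorem~\ref{loglower}).
\end{itemize}

\section{The set-up and main theorems}\label{mainsect}

\subsection{Basic set-up and dimension}

The metrics on $\XX$ and $\YY$ are both denoted by $\rho$, and $\BB(A,\delta)$ is the set of
points at distance at most $\delta$ from a point or set $A$. A space is (at most)
\emph{$d$-dimensional} if it can be covered by $c\delta^{-d}$ sets of diameter at most $\delta$,
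for every $\delta\in(0,1]$. We fix subspaces $\Pi\subset C(\YY)$ and $\Pi'\subset C(\XX)$ of
dimension at most $D$, $D\ge1$, which play the role of polynomials, and write
\[
E(A;g)=\inf_{P\in\Pi}\|g-P\|_A\quad(A\subseteq\YY),\qquad
E'(B;g)=\inf_{P\in\Pi'}\|g-P\|_B\quad(B\subseteq\XX).
\]

\noindent\textbf{Constant convention.} \textit{The letters $c,c_1,\dots$ stand for positive
constants that may change from one occurrence to the next. They depend on the spaces, the kernel,
and the constants in the hypotheses, but not on $N$ or otherwise on $\tau$. We write $A\sim B$
when $A/B$ lies between two such constants.}

\subsection{Local smoothness and kernels}

Let $\sd:\XX\times\YY\to[0,\infty)$ satisfy $|\sd(x,y)-\sd(x,y')|\le\rho(y,y')$. In
\cite{mh,mm}, $\sd(x,y)$ is the distance from $y$ to the exceptional set $\mathcal E_x$. We state
the conditions of those papers in the form in which they enter the proofs there.

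\begin{definition}
Let $\alpha>0$, $R\ge r>0$, and let $F:(0,1]\to[0,\infty)$ be non-increasing. The kernel $G$ is
\textbf{of class} $\mathcal G(\alpha,r,R,F)$ if the following hold for all $x,x'\in\XX$,
$0<\delta\le1$, and $A\subseteq\YY$ of diameter at most $\delta$.
\begin{enumerate}
\item[(K1)] $\|G_x-G_{x'}\|_\YY\le c\rho(x,x')^\alpha$.
\item[(K2)] $E(A;G_x)\le c\delta^r$.
\item[(K3)] $E(A;G_x)\le cF(t)\delta^R$, provided $\delta\le t\le1$ and $\sd(x,\circ)\ge2t$ on $A$.
\end{enumerate}
It is \textbf{two-sided} if (K2) and (K3) also hold for subsets of $\XX$, uniformly in $y\in\YY$,
with $E'$, $G(\circ,y)$, $\sd(\circ,y)$ in place of $E$, $G_x$, $\sd(x,\circ)$.
\end{definition}

If $\XX=\YY$ and both $G$ and $\sd$ are symmetric, then $G$ is automatically two-sided, with
$\Pi'=\Pi$.

\begin{example}\label{euclid}
Let $\XX,\YY$ lie in the unit ball of $\RR^d$. Consider $|x\cdot y|^r$ or $(x\cdot y)_+^r$ with
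$\sd=|x\cdot y|$, and $|x-y|^r$ or $e^{-|x-y|}$ (where $r=1$) with $\sd=|x-y|$. Let $R\ge r$ be
an integer, and let $\Pi,\Pi'$ consist of the polynomials of degree $<R$. On bounded sets, each
kernel differs from a constant by $O(\sd^r)$, and its derivatives of order $R$ are
$O(\sd^{r-R})$. Taylor's theorem gives (K3) with $F(t)=t^{r-R}$. For (K2), either (K3) applies
with $t=\delta$, or $\sd\le3\delta$ on $A$. The same holds in the other variable, so these
kernels are two-sided.
\end{example}

\subsection{Measures}

\begin{definition}
A measure $\tau$ on $\YY$ has \textbf{tube exponent} $\kappa\ge0$ if
\begin{equation}\label{tube}
|\tau|(\{y:\sd(x,y)\le t\})\le ct^\kappa\|\tau\|_{TV},\qquad x\in\XX,\ t>0.
\end{equation}
\end{definition}

Every measure has tube exponent $0$. With $\kappa=q-s$, \eqref{tube} is an explicit hypothesis in
\cite{mm}. It also follows from the two facts used in the proof in \cite{mh}: that $\tau$ is
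\emph{$q$-admissible}, so that $|\tau|(\BB(y,t))\le ct^q\|\tau\|_{TV}$, and that the part of its
support within distance $t$ of $\mathcal E_x$ is covered by $ct^{-s}$ balls of radius $2t$.

\subsection{Main theorems}

The rate is expressed through the function $\Omega$ defined by
\begin{equation}\label{omega}
\Omega(h)^2=\inf_{h\le\epsilon\le1}\Big\{h^{2r}\epsilon^\kappa
+\kappa h^{2R}\int_\epsilon^1F(t)^2t^{\kappa-1}dt\Big\},\qquad0<h\le1.
\end{equation}

\begin{theorem}\label{main}
Let $Q,q>0$, let $\XX$ be $Q$-dimensional and $\YY$ be $q$-dimensional. Let
$G\in\mathcal G(\alpha,r,R,F)$, let $\tau$ have tube exponent $\kappa$, and let $N\ge c$.

{\rm(a)} There are $y_1,\dots,y_N\in\YY$ and real numbers $a_1,\dots,a_N$ such that
\begin{equation}\label{mainbd}
\Big\|G\tau-\sum_{k=1}^Na_kG(\circ,y_k)\Big\|_\XX
\le c\sqrt{\log N}\;N^{-1/2}\,\Omega(N^{-1/q})\,\|\tau\|_{TV}.
\end{equation}

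{\rm(b)} If $G$ is two-sided and $Q\le q$, then {\rm(a)} holds without the factor $\sqrt{\log N}$.

In both cases $\sum|a_k|\le\|\tau\|_{TV}$, $|a_k|\le|\tau|(\BB(y_k,cN^{-1/q}))$, and $a_k\ge0$ if
$\tau\ge0$.
\end{theorem}

\begin{rem}
The expression in braces in \eqref{omega} is at most $h^{2r}\epsilon^\kappa+h^{2R}F(\epsilon)^2$.
Hence $\Omega(1/n)^2\le2n^{-2r}(\epsilon_n^*)^\kappa$ for the number $\epsilon_n^*$ of
\cite[Theorem~3.1]{mh}, and \eqref{mainbd} implies the estimate of that theorem for every $F$.
For $q$-admissible $\tau$ we also recover $|a_k|\le(c/N)\|\tau\|_{TV}$.
\end{rem}

\begin{rem}\label{powerrem}
Let $F(t)=t^{-u}$, $u\ge0$, and $\kappa>0$. Taking $\epsilon=\max(h,h^{(R-r)/u})$ if $u>\kappa/2$,
and $\epsilon=h$ otherwise, we get
\[
\Omega(h)\le ch^{r+T^*},\qquad T^*=\frac\kappa2\min\Big(1,\frac{R-r}{\max(u,\kappa/2)}\Big),
\]
with an additional factor $\sqrt{\log(2/h)}$ when $u=\kappa/2\ge R-r$. We have $T^*>T$ whenever
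$u>0$ and $0<R-r<u+\kappa/2$. For instance, $R-r=u=\kappa=1$ gives $T=1/3$ and $T^*=1/2$.
\end{rem}

For powers of the ReLU on algebraic sets, the rates corresponding to $\kappa=1$ hold for all
measures.

\begin{theorem}\label{ridge}
Let $\XX,\YY\subset\RR^d$ be compact subsets of real algebraic sets of dimensions at most $Q$ and
$q$ respectively, where $Q,q\ge2$. Let $r>0$ and $G(x,y)=(x\cdot y)_+^r$. Then for $N\ge2$,
\[
\wor_N(\XX,\YY)\le c\min\Big\{N^{-\frac12-\frac{2r+1}{2Q}},\
\sqrt{\log N}\,N^{-\frac12-\frac{2r+1}{2q}}\Big\}.
\]
\end{theorem}

The next two theorems give lower bounds. Neither restricts the coefficients of the network.

\begin{theorem}\label{sharp}
Let $0\le\kappa<q$ be integers, $R\ge r>0$, $u\ge R-r$, and $F(t)=t^{-u}$. Let $\tau$ be the
Lebesgue measure on $\YY=[0,1]^q$, and $\Pi$ the space of polynomials of degree $<R$. There exist
a finite dimensional compact space $\XX$, a function $\sd$, and $G\in\mathcal G(1,r,R,F)$ such
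that $\tau$ has tube exponent $\kappa$ and
\[
\dg_N(\tau;\XX)\ge c\sqrt{\log N}\;N^{-1/2}\,\Omega(N^{-1/q}),\qquad N\ge2.
\]
\end{theorem}

The kernel in Theorem~\ref{sharp} is built for the purpose. The logarithm is also necessary for
the ReLU itself. Let $\YY_\zeta=\{y\in\Sph^{q+1}:y_{q+2}=\zeta\}$, a $q$-dimensional sphere.

\begin{theorem}\label{loglower}
Let $q\ge2$, $r>0$, $0<\zeta<1$, $\YY=\YY_\zeta$, and $G(x,y)=(x\cdot y)_+^r$. For every $N\ge2$
there is a probability measure $\tau$ on $\YY$, with density at most $c$ with respect to the
surface measure, such that
\[
\dg_N(\tau;\Sph^{q+1})\ge c_1\sqrt{\log N}\,N^{-\frac12-\frac{2r+1}{2q}}.
\]
\end{theorem}

\section{Examples and applications}\label{appsect}

\subsection{ReLU, zonal and radial basis function networks}

Choosing $R>r+\kappa/2$ in Example~\ref{euclid} gives $\Omega(h)\le ch^{r+\kappa/2}$. Thus
Theorem~\ref{main} yields the following.

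\begin{cor}\label{excor}
Let $G$ be one of the kernels in Example~\ref{euclid}, $\XX$ the unit ball of $\RR^d$,
$\YY\subseteq\XX$ compact and $q$-dimensional, and let $\tau$ have tube exponent $\kappa$ and
$\|\tau\|_{TV}\le1$. Then for $N\ge2$,
\[
\dg_N(\tau;\YY)\le cN^{-\frac12-\frac{2r+\kappa}{2q}},\qquad
\dg_N(\tau;\XX)\le c\sqrt{\log N}\,N^{-\frac12-\frac{2r+\kappa}{2q}}.
\]
\end{cor}

On the sphere, $|x-y|^r$ is a multiple of the zonal kernel $(1-x\cdot y)^{r/2}$. Corollaries
4.1(b), 4.2 and 4.3 of \cite{mh} have $\beta\kappa$, with any $\beta<1$, in place of $\kappa$,
and always contain the logarithm.

\begin{rem}
For the radial kernels and $q$-admissible $\tau$ we have $\kappa=q$, the case excluded in
Theorem~\ref{sharp}. Here no cancellation is needed, and the logarithm can be dropped on $\XX$
as well. Indeed, take $R>r+q$, split $\YY$ into $ch^{-q}$ cells of diameter at most $h$, and use
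on each cell positive quadratures exact for $\Pi$ (Tchakaloff's theorem, as in \cite{mh}) for
the two Jordan components of $\tau$. The error at $x$ is at most
$c\int h^R(h+|x-y|)^{r-R}d|\tau|(y)\le ch^{r+q}$.
\end{rem}

\subsection{Manifold learning and out-of-sample extension}

Theorem~\ref{main}(b) with $\sd=0$ and $\kappa=0$ gives the rate of \cite{sx} in the uniform norm.

\begin{cor}
If $\YY$ is $q$-dimensional and $G$ is a symmetric kernel on $\YY\times\YY$ satisfying {\rm(K1)}
and {\rm(K2)}, then $\wor_N(\YY,\YY)\le cN^{-1/2-r/q}$.
\end{cor}

Theorems~\ref{ridge} and~\ref{loglower} show that extension to the ambient space can be strictly
harder than approximation on the manifold.

\begin{cor}\label{oos}
Let $q\ge2$, $r>0$, $0<\zeta<1$, and $G(x,y)=(x\cdot y)_+^r$. Then for $N\ge2$,
\[
\wor_N(\YY_\zeta,\YY_\zeta)\le cN^{-\frac12-\frac{2r+1}{2q}},\qquad
\wor_N(\Sph^{q+1},\YY_\zeta)\sim\sqrt{\log N}\,N^{-\frac12-\frac{2r+1}{2q}}.
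\]
\end{cor}

For the equator $\YY_0$, in contrast, the two errors are equal by homogeneity, and the logarithm
is absent.

\subsection{Discrepancy of balls}

Let $\disc_q(n)$ be the maximum, over sets $P\subset\RR^q$ of at most $n$ points, of
$\min_{\chi:P\to\{\pm1\}}\max_B|\sum_{p\in P\cap B}\chi(p)|$, where $B$ ranges over the open
Euclidean balls. Matou\v sek, Welzl and Wernisch \cite{mww} proved that
\begin{equation}\label{mwwbd}
\disc_q(n)\le cn^{\frac12-\frac1{2q}}\sqrt{\log n},\qquad q\ge2,\ n\ge2;
\end{equation}
see also \cite[Chapter~5]{matbook}. The best earlier lower bound known to us is
$cn^{1/2-1/(2q)}$ \cite{alexander}. For triangles in the plane, the corresponding logarithm was
recently removed by Smirnov \cite{smirnov}. For discs this is impossible, by the following
corollary, which is proved in Section~\ref{lowersect}.

\begin{cor}\label{balls}
For $q\ge2$ and $n\ge2$, $\disc_q(n)\sim n^{\frac12-\frac1{2q}}\sqrt{\log n}$.
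\end{cor}

\section{Proofs}\label{pfsect}

Section~\ref{stepsect} describes one step in the reduction of a discrete measure. It is iterated
in Sections~\ref{mainpf} and~\ref{ridgepf} to prove the upper bounds. The lower bounds are proved
in Sections~\ref{sharppf}--\ref{lowersect}.

\subsection{Reducing the support of a measure}\label{stepsect}

In this subsection, $\mu$ is a positive measure on $\YY$ of mass at most $1$, supported on exactly
$n\ge128$ points, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. We fix a partition $\mathcal A$
of $\YY$ into at most $n/128$ sets. A \emph{reduction} of $\mu$ is a positive measure $\mu'$ with
at most $7n/8$ atoms such that $|\mu'-\mu|\le\mu$ and $\mu'(A)=\mu(A)$ for all $A\in\mathcal A$.

We use the partial coloring theorem of Lovett and Meka \cite{lm}: \emph{if
$v_1,\dots,v_M\in\RR^m$ and $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le m/16$, then
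some $\chi\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies
$|\chi\cdot v_j|\le\lambda_j|v_j|$ for all $j$.} (Their statement gives coordinates arbitrarily
close to $\pm1$, and this form follows by compactness.)

\begin{lemma}\label{halve}
Let $g_j$ be finitely many functions on $\YY$, and let $\lambda_j\ge0$ satisfy
$\sum_je^{-\lambda_j^2/16}\le n/64$. There is a reduction $\mu'$ with
$|\int g_j\,d(\mu'-\mu)|\le\lambda_j\sqrt{2/n}\,\|g_j\|_\mu$ for all $j$.
\end{lemma}

\begin{proof}
Add the indicators of the sets in $\mathcal A$ to the list, with $\lambda=0$. The sum is then at
most $3n/128<n/32$. The set $I$ of atoms of mass at most $2/n$ has at least $n/2$ elements, and
the vector $v_j=(\mu(\{y\})g_j(y))_{y\in I}$ has length at most $\sqrt{2/n}\,\|g_j\|_\mu$. Take
$\chi$ from the partial coloring theorem and extend it by $0$ outside $I$. After a change of
sign if necessary, $\chi=-1$ at $n/8$ or more atoms. Then $\mu'=(1+\chi)\mu$ is as required.
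\end{proof}

The first application uses approximation in the variable $y$.

\begin{lemma}\label{widthstep}
Let $\XX$ be finite dimensional and let {\rm(K1)} hold. Suppose that $V\subseteq L^2(\mu)$ is a
subspace of dimension at most $n/128$, and $\dist(G_x,V)\le w$ for all $x$, where $w\ge n^{-c_1}$.
Then some reduction satisfies $\|G\mu'-G\mu\|_\XX\le cw\sqrt{(\log n)/n}$.
\end{lemma}

\begin{proof}
By (K1), there is $\mathcal C\subseteq\XX$ with $|\mathcal C|\le n^c$ such that each $G_x$ is
uniformly within $n^{-c_1-1}$ of some $G_z$, $z\in\mathcal C$. Let $P_V$ be the orthogonal
projection onto $V$. Apply Lemma~\ref{halve} to a basis of $V$ with $\lambda=0$, and to the
functions $G_z-P_VG_z$ with $\lambda=4\sqrt{\log|\mathcal C|}$. This gives the estimate on
$\mathcal C$. Since $|\mu'-\mu|\le\mu$, passing to $\XX$ costs at most $w/n$.
\end{proof}

The second application uses approximation in $x$, through a standard interpolation device.

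\begin{lemma}\label{interp}
For every nonempty $B\subseteq\XX$ there are $x_1,\dots,x_m\in B$, $m\le D$, and $\ell_i\in\Pi'$
with $\|\ell_i\|_B\le2$, such that $I_Bg=\sum_ig(x_i)\ell_i$ agrees with $g$ on $B$ whenever
$g\in\Pi'$. Consequently, for any function $g$,
\begin{equation}\label{lebesgue}
|g(x)-I_Bg(x)|\le(1+2D)\,E'(\{x,x_1,\dots,x_m\};g),\qquad x\in B.
\end{equation}
\end{lemma}

\begin{proof}
Let $P_1,\dots,P_m\in\Pi'$ restrict to a basis of $\Pi'|_B$. Choose the points so that
$|\det(P_j(x_i))|$ is at least half of its supremum on $B^m$. Cramer's rule bounds the Lagrange
functions by $2$. For \eqref{lebesgue}, subtract an arbitrary element of $\Pi'$ from $g$.
\end{proof}

\begin{lemma}\label{treestep}
Let $p,\eta>0$ be fixed. Suppose that a pseudo-metric $\tilde\rho$ on $\XX$ has the following
properties for $0<\theta\le1$.
\begin{enumerate}
\item[{\rm(i)}] $\XX$ is covered by at most $\theta^{-p}n/(128D)$ balls of $\tilde\rho$-radius
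$\theta/4$.
\item[{\rm(ii)}] If $B\subseteq\XX$ has at most $D+1$ points and $\tilde\rho$-diameter at most
$\theta$, then $\int E'(B;G(\circ,y))^2d\mu(y)\le w^2\theta^{2\eta}$.
\end{enumerate}
Then some reduction satisfies $\|G\mu'-G\mu\|_\XX\le cw/\sqrt n$.
\end{lemma}

\begin{proof}
Choose $J$ with $2^{-J\eta}\le n^{-1/2}$. For $0\le j\le J$, let $\mathcal C_j$ be the set of
centers in (i) for $\theta=2^{-j}$. Assign to each point of $\XX$ a nearest point of
$\mathcal C_J$, and to each point of $\mathcal C_{j+1}$ a nearest point of $\mathcal C_j$. The
fibers of the composed maps $\XX\to\mathcal C_j$ form nested partitions $\mathcal B_j$. The
partition $\mathcal B_j$ has at most $2^{jp}n/(128D)$ cells, each of $\tilde\rho$-diameter at
most $2^{-j}$.

For each cell $B$, let $x_i^B$, $\ell_i^B$ be as in Lemma~\ref{interp}, and put
$G_x^B=\sum_i\ell_i^B(x)G_{x_i^B}$. By \eqref{lebesgue} and (ii),
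\begin{equation}\label{cellerr}
\|G_x-G_x^B\|_\mu\le cw2^{-j\eta},\qquad x\in B\in\mathcal B_j.
\end{equation}
Let $j\ge1$, and let $B'\in\mathcal B_j$ be contained in $B\in\mathcal B_{j-1}$. For fixed $y$,
the function $x\mapsto G_x^B(y)$ belongs to $\Pi'$, and so is reproduced on $B'$ by $I_{B'}$.
Hence
\[
G_x^{B'}-G_x^B=\sum_i\ell_i^{B'}(x)\,g_{j,B',i}\quad(x\in B'),\qquad
g_{j,B',i}=G_{x_i^{B'}}-G^B_{x_i^{B'}},
\]
and $\|g_{j,B',i}\|_\mu\le cw2^{-j\eta}$ by \eqref{cellerr}.

Apply Lemma~\ref{halve} to the functions $G_{x_i^B}$, $B\in\mathcal B_0$, with $\lambda=0$, and
to the $g_{j,B',i}$ with $\lambda=4\sqrt{j(p+1)\log2}$. This is allowed, since the relevant sum
is at most $(n/128)\sum_{j\ge0}2^{-j}=n/64$. Telescoping along the cells that contain $x$, and
using $|\mu'-\mu|\le\mu$ for the last remainder, we obtain
\[
|G\mu'(x)-G\mu(x)|\le\frac{cw}{\sqrt n}\sum_{j=1}^J\sqrt j\,2^{-j\eta}+cw2^{-J\eta}
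\le\frac{cw}{\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{mainpf}

The function $\Omega$ is non-decreasing, and
\begin{equation}\label{omegaprop}
\Omega(h)\ge h^{r+\kappa/2},\qquad\Omega(Kh)\le K^{R+\kappa/2}\Omega(h)\quad(1\le K\le1/h).
\end{equation}
For the second inequality, replace $\epsilon$ by $\min(1,K\epsilon)$ in \eqref{omega}. The gain in
the exponent comes from treating each distance to the exceptional set separately.

\begin{lemma}\label{shells}
Let $0<h\le1$, let $\mu$ be a positive measure of mass at most $1$, and let $\phi,e\ge0$ be
measurable. Suppose that $e\le h^r$, and that for each $t\in[h,1]$ we have
$\mu(\{\phi<3t\})\le ct^\kappa$ and $e\le F(t)h^R$ on $\{\phi\ge3t\}$. Then
$\|e\|_\mu\le c\,\Omega(h)$.
\end{lemma}

\begin{proof}
Fix $\epsilon\in[h,1]$. If $\kappa=0$ or $\epsilon>1/2$, then
$\|e\|_\mu^2\le ch^{2r}\epsilon^\kappa$. Otherwise let $t_j=2^j\epsilon$, and let $J\ge1$ satisfy
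$1/2<t_J\le1$. The set $\{\phi<3t_1\}$ contributes at most $ch^{2r}\epsilon^\kappa$ to
$\|e\|_\mu^2$. For $1\le j<J$ the set $\{3t_j\le\phi<3t_{j+1}\}$, and for $j=J$ the set
$\{\phi\ge3t_J\}$, contributes at most
\[
ch^{2R}F(t_j)^2t_j^\kappa\le c\kappa h^{2R}\int_{t_{j-1}}^{t_j}F(t)^2t^{\kappa-1}dt.
\]
Add these estimates and take the infimum over $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Normalize $\|\tau\|_{TV}=1$, and treat the two Jordan components separately, with
$\lfloor N/2\rfloor$ points for each. We may thus assume that $\tau\ge0$ has mass at most $1$ and
$\tau(\{\sd(x,\circ)\le t\})\le ct^\kappa$.

Let $h_n=Kn^{-1/q}$, where $K\ge1$ is a large constant, and assume that $N\ge128$ and $h_N\le1$.
For each $n\ge N$ there is a Borel partition $\mathcal A_n$ of $\YY$ into at most $n/(128D)$ sets
of diameter at most $h_n$. Fix a large $M\ge N$, and form $\mu_0$ by moving the $\tau$-mass of
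each cell of $\mathcal A_M$ to one point of that cell. By uniform continuity,
$\|G\tau-G\mu_0\|_\XX\to0$ as $M\to\infty$. As long as $\mu_k$ has $n_k>N$ atoms, let $\mu_{k+1}$
be a reduction of $\mu_k$ with respect to $\mathcal A_{n_k}$, to be chosen below.

A reduction preserves the masses of the cells. Hence, by induction, for every closed
$A\subseteq\YY$,
\begin{equation}\label{transport}
\mu_k(A)\le\tau(\BB(A,\delta_k)),\qquad\delta_k=h_M+\sum_{i<k}h_{n_i}.
\end{equation}
Since $n_{i+1}\le7n_i/8$ and $n_0\le M$, we have $\delta_k\le ch_{n_k}$ while $n_k>N$, and
$\delta_k\le ch_N$ at the end. This gives the assertions about the coefficients.

Now fix a step, and write $\mu=\mu_k$, $n=n_k$, $h=h_n$. By \eqref{transport} and the Lipschitz
property of $\sd$,
\begin{equation}\label{disctube}
\mu(\{\sd(x,\circ)\le3t\})\le\tau(\{\sd(x,\circ)\le3t+ch\})\le ct^\kappa,\qquad t\ge h,\ x\in\XX.
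\end{equation}

For (a), let $V$ consist of the functions that agree with an element of $\Pi$ on each cell of
$\mathcal A_n$, so that $\dim V\le n/128$. Let $A(y)$ be the cell containing $y$. If
$\sd(x,y)\ge3t$ and $t\ge h$, then $\sd(x,\circ)\ge2t$ on $A(y)$. By (K2), (K3) and
\eqref{disctube}, Lemma~\ref{shells} applies to $\phi=\sd(x,\circ)$ and $e(y)=cE(A(y);G_x)$. Hence
$\dist(G_x,V)\le c\,\Omega(h)$. By \eqref{omegaprop} and Lemma~\ref{widthstep}, the error in this
step can be made at most $c\sqrt{(\log n)/n}\,\Omega(h)$.

For (b), let $\tilde\rho=\rho/h$. Since $Q\le q$, condition (i) of Lemma~\ref{treestep} holds with
$p=q$ if $K$ is large enough. Let $B\subseteq\XX$ have at most $D+1$ points and $\rho$-diameter at
most $\theta h$. Put
\[
\phi(y)=\min_{x\in B}\sd(x,y),\qquad e(y)=c\theta^{-r}E'(B;G(\circ,y)).
\]
The set $\{\phi<3t\}$ lies in the union of $D+1$ sets as in \eqref{disctube}. Since $G$ is
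two-sided and $\theta^R\le\theta^r$, Lemma~\ref{shells} applies again. It gives condition (ii) with
$\eta=r$ and $w=c\,\Omega(h)$. So the error in this step can be made at most $cn^{-1/2}\Omega(h)$.

Finally, $\Omega(h_{n_k})\le\Omega(h_N)\le c\,\Omega(N^{-1/q})$. The numbers $n_k$ exceed $N$ and
decrease at least geometrically. Therefore $\sum_kn_k^{-1/2}\le cN^{-1/2}$ and
$\sum_k\sqrt{(\log n_k)/n_k}\le c\sqrt{(\log N)/N}$, independently of $M$. Taking $M$ large
completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{ridge}}\label{ridgepf}

By scaling, we may assume that $\XX$ and $\YY$ lie in the unit ball. Let $k=\lceil r\rceil+1$, and
let both $\Pi$ and $\Pi'$ consist of the polynomials of degree $<k$; we write $E$ for $E'$ as well.
We use two known results.

First, \emph{$m$ affine functions realize at most $cm^p$ sign patterns on a fixed real algebraic
set of dimension at most $p$} \cite{bpr}. The second is the packing lemma (\cite{haussler},
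\cite[Lemma~5.14]{matbook}): \emph{if $p\ge2$, a family of measurable sets cuts out at most $cm^p$
subsets from any $m$ points, and $\Lambda$ is a positive measure of mass at most $c$, then any
subfamily with $\Lambda(S\triangle S')\ge\delta$ for all distinct $S,S'$ has at most
$c_1\delta^{-p}$ members, $0<\delta\le1$.} (This follows from the version for finite sets by
drawing a large sample from $\Lambda$.)

The following lemma replaces the tube condition.

\begin{lemma}\label{crossing}
Let $Z$ be a subset of the unit ball contained in a real algebraic set of dimension at most $p$,
$p\ge2$. Let $\nu$ be a finitely supported positive measure of mass at most $1$ on the unit ball,
and let $0<h\le1$. There is a metric $\tilde\rho$ on $Z$ such that, for $0<\theta\le1$, $Z$ is
covered by $c(\theta h)^{-p}$ balls of radius $\theta/4$, and
\[
\int E\big(B;(\circ\cdot y)_+^r\big)^2d\nu(y)\le c\theta h^{2r+1}
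\]
for every $B\subseteq Z$ with at most $D+1$ points and diameter at most $\theta$. The constants do
not depend on $\nu$ or $h$.
\end{lemma}

\begin{proof}
Let $\beta$ be the measure on $\RR$ consisting of a unit mass at $0$ and the density
$s^{-1}\omega(s)$ on $(0,\infty)$, where $\omega(s)=\min\{(s/h)^{2r},h/s\}$. Its total mass is
$2+1/(2r)$. Let $e(a,b)$ be the error of best uniform approximation of $s_+^r$ on $[a,b]$ by
polynomials of degree $<k$. We claim that
\begin{equation}\label{oned}
e(a,b)^2\le ch^{2r}\beta([a,b))\qquad\text{if }0\le l=b-a\le h.
\end{equation}
If $b\le0$, then $e(a,b)=0$. If $a\le0<b$, then $e(a,b)\le h^r$ and $\beta([a,b))\ge1$. If $a>0$,
then $e(a,b)\le cb^r(l/b)^k$; use the zero polynomial when $l\ge b/2$ and Taylor's theorem
otherwise. Since $l/b\le\min(1,h/b)$ and $2k-1\ge2r+1$, we get
$e(a,b)^2\le ch^{2r}(l/b)\omega(b)$. Integrating the density of $\beta$ over $[b-l/2,b]$ now
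gives \eqref{oned}.

Let $S_z=\{(y,s)\in\RR^d\times\RR:z\cdot y>s\}$. Let $\Lambda$ be the sum of $\nu\otimes\beta$ and
the length measures on the segments $\{e_i\}\times[-1,1]$, where $e_1,\dots,e_d$ are the
coordinate vectors. Put $\tilde\rho(z,z')=\Lambda(S_z\triangle S_{z'})/h$. The two results quoted
above, applied to a maximal separated set, give the covering bound.

Let $J_y(z,z')$ be the half-open interval $[a,b)$ with endpoints $z\cdot y$ and $z'\cdot y$. Then
\[
h\tilde\rho(z,z')=\sum_i|z_i-z_i'|+\int\beta(J_y(z,z'))\,d\nu(y).
\]
So for each $y$ in the unit ball, the numbers $z\cdot y$, $z\in B$, span an interval of length at
most $h$. By \eqref{oned}, $E(B;(\circ\cdot y)_+^r)^2\le ch^{2r}\sum_{z,z'\in B}\beta(J_y(z,z'))$.
Integration with respect to $\nu$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ridge}]
We may assume that $N$ is large. As before, we take $\tau\ge0$ of mass at most $1$, replace it by
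a finitely supported measure with an arbitrarily small error, and apply reductions, now with
$\mathcal A=\{\YY\}$. The errors add up geometrically. It is therefore enough to prove each of the
two bounds, with $n$ in place of $N$, for one reduction of a measure $\mu$ with $n$ atoms.

For the first bound, use Lemma~\ref{crossing} with $Z=\XX$, $\nu=\mu$, and $h=Kn^{-1/Q}$, $K$
large. Then Lemma~\ref{treestep} applies with $\eta=1/2$ and $w=ch^{r+1/2}$.

For the second, let $h=Kn^{-1/q}$, and let $\nu$ be any finitely supported probability measure on
$\XX$. Lemma~\ref{crossing} with $Z=\YY$ and $\theta=1$ gives a partition of $\YY$ into at most
$n/(256D)$ cells of $\tilde\rho$-diameter at most $1$. Let $V_\nu\subseteq L^2(\mu)$ be the
corresponding space of piecewise polynomials, so that $\dim V_\nu\le n/256$. Interpolate $G_x$ on
each cell as in Lemma~\ref{interp}, with nodes independent of $x$. Using \eqref{lebesgue} and
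integrating first in $x$, we get
\[
\int\dist(G_x,V_\nu)^2d\nu(x)\le ch^{2r+1}.
\]

A standard duality argument removes the dependence on $\nu$. Let $\mathcal S$ be the compact convex
set of self-adjoint operators $S$ on $L^2(\mu)$ with $0\le S\le I$ and trace at most $n/256$. It
contains every projection $P_{V_\nu}$. The quantity $\int\langle(I-S)G_x,G_x\rangle d\nu(x)$ is
affine in $S$ and in $\nu$. By the minimax theorem \cite{fan}, a single $S\in\mathcal S$ satisfies
$\langle(I-S)G_x,G_x\rangle\le ch^{2r+1}$ for all $x\in\XX$. Let $V$ be spanned by the eigenvectors
of $S$ with eigenvalue greater than $1/2$. Then $\dim V\le n/128$ and $I-P_V\le2(I-S)$. Hence
Lemma~\ref{widthstep} applies with $w=ch^{r+1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{sharp}}\label{sharppf}

We use the maximum metric on $\YY$. For $j\ge1$, let $h=2^{-j}$, $n=h^{-q}$, and divide $\YY$ into
$n$ cubes of side $h$ with centers $y_1,\dots,y_n$. Let $\psi_i$ be the copy, scaled to the $i$-th
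cube, of a fixed nonzero function $0\le\psi\in C_c^\infty((0,1)^q)$. Let $z$ range over the centers
of the dyadic cubes of side $h$ in $[0,1]^\kappa$, and put
\[
\sd_z(y)=\max_{l\le\kappa}|y^{(l)}-z^{(l)}|,\qquad
b_i(z)=\min\{h^r,\ h^R(h+\sd_z(y_i))^{-u}\},
\]
where the superscripts denote coordinates. If $\kappa=0$, there is one $z$, $\sd_z=0$, and
$b_i(z)=h^r=\Omega(h)$.

Let $\kappa\ge1$. The proportion of $i$ (for fixed $z$), or of $z$ (for fixed $i$), with
$\sd_z(y_i)=mh$ is at most $ch^\kappa(m+1)^{\kappa-1}$, and is of exactly this order for
$m\le1/(2h)$. Since $u\ge R-r$, we have
$\Omega(h)^2=\kappa\int_0^1\min(h^r,h^Rt^{-u})^2t^{\kappa-1}dt$, and the minimum equals $h^r$ for
$t\le h$. Thus, in all cases,
\begin{equation}\label{averages}
\operatorname{ave}_ib_i(z)^2\sim\Omega(h)^2\ \text{ for every }z,\qquad
\operatorname{ave}_zb_i(z)^2\sim\Omega(h)^2\ \text{ for every }i.
\end{equation}

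Let $L$ be the largest power of $2$ not exceeding $j$. Group the cubes into $L$ equal slabs
$I_1,\dots,I_L$ according to their last coordinate. Since $\kappa<q$, the sum
$\sum_{i\in I_l}b_i(z)^2$ does not depend on $l$. By \cite{abi}, there is a family $W$ of at most
$cn^2$ vectors in $\{\pm1\}^n$ on which the coordinates are $4$-wise independent uniform signs.
Comparison of the second and fourth moments gives
$\operatorname{ave}_{w\in W}|w\cdot v|\ge|v|/\sqrt3$ for all $v\in\RR^n$. Define
\[
x_{j,z,w,\sigma}=\sum_{l=1}^L\sigma_l\sum_{i\in I_l}w_ib_i(z)\psi_i,\qquad
w\in W,\ \sigma\in\{\pm1\}^L.
\]
Let $\XX\subset C(\YY)$ consist of $0$ and all these functions, and let $G(x,y)=x(y)$. Put
$\sd(x,\circ)=\sd_z$, using one fixed representation of $x$, and any $z$ for $x=0$.

At level $j$ there are at most $ch^{-3q}$ functions, each of norm at most $ch^r$. So $\XX$ is
compact and $(3q/r)$-dimensional. Condition (K1) with $\alpha=1$ and \eqref{tube} are clear. If $A$
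has diameter at most $\delta$, Taylor's theorem gives
$E(A;G_x)\le c\min(1,\delta/h)^R\max b_i(z)$, the maximum being over the cubes that meet $A$. Since
$b_i(z)\le h^r$, (K2) follows. If $\sd_z\ge2t$ on $A$, then $b_i(z)\le h^Rt^{-u}$ for these cubes,
and (K3) follows.

Now let $\nu$ be a signed measure supported on at most $N$ points, and take the least $j$ with
$n\ge2N$. Let $I^*$ index the cubes whose interiors contain none of these points, so that
$|I^*|\ge n/2$. The numbers $v_i=\int\psi_i\,d(\tau-\nu)$ equal $c/n$ for $i\in I^*$. By
\eqref{averages}, we can choose $z$ so that the numbers $s_l=\sum_{i\in I_l\cap I^*}b_i(z)^2$
satisfy $\sum_ls_l\ge cn\Omega(h)^2$ and $s_l\le cn\Omega(h)^2/L$. Maximizing over $\sigma$ and
averaging over $w$, we find
\[
\|G\tau-G\nu\|_\XX\ge\operatorname{ave}_w\sum_l\Big|\sum_{i\in I_l}w_ib_i(z)v_i\Big|
\ge\frac cn\sum_l\sqrt{s_l}\ge\frac cn\,\frac{\sum_ls_l}{\max_l\sqrt{s_l}}
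\ge c\sqrt{\frac Ln}\,\Omega(h).
\]
Since $n\sim N$ and $L\sim\log N$, the theorem follows from \eqref{omegaprop}.\qed

\subsection{Representation of a random function by balls}\label{gausssect}

In this subsection and the next, $q\ge2$, $r\ge0$, and $\gamma=r+(q+1)/2$, so that
$\gamma/q=\frac12+\frac{2r+1}{2q}$. For $1/2\le t\le1$, let
$k_t(\bu)=(t^2-|\bu|^2)_+^r$ on $\RR^q$; for $r=0$ this means the indicator of the open ball. All
integrals in $t$ are over $[1/2,1]$. For finite signed measures $\nu$ and bounded continuous
functions $g$ on $\RR^q$, put
\[
[\nu]=\sup_{t,\bv}\,(1+|\bv|)^{-2r}\Big|\int k_t(\bu-\bv)\,d\nu(\bu)\Big|,\qquad
\|g\|_*=\sup_{[\nu]\le1}\Big|\int g\,d\nu\Big|.
\]
By Fubini's theorem,
\begin{equation}\label{atomic}
g=\iint m(t,\bv)k_t(\circ-\bv)\,d\bv\,dt\quad\Longrightarrow\quad
\|g\|_*\le\iint|m(t,\bv)|(1+|\bv|)^{2r}d\bv\,dt.
\end{equation}

We write $\hat g(\xi)=\int g(\bu)e^{-i\xi\cdot\bu}d\bu$ and
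$\|g\|_{H^a}=\|(1+|\xi|)^a\hat g\|_{L^2}$. By \cite[Chapter~IV, Theorem~4.15]{sw},
\[
\hat k_t(\xi)=ct^{2r+q}(t|\xi|)^{-r-q/2}J_{r+q/2}(t|\xi|).
\]
The identity $(s^{-a}J_a(s))'=-s^{-a}J_{a+1}(s)$ and the usual asymptotics of Bessel functions
give, uniformly in $t$ and for each multi-index $\beta$,
\begin{equation}\label{bessel}
|\partial^\beta\hat k_t(\xi)|\le c_\beta(1+|\xi|)^{-\gamma},\qquad
|\xi|^\gamma\hat k_t(\xi)=ct^{2r+q-\gamma}\cos\Big(t|\xi|-\frac{\pi\gamma}2\Big)+O(|\xi|^{-1})
\quad(|\xi|\ge1).
\end{equation}
Let $S(\xi)=\int\hat k_t(\xi)^2dt$. This is positive, because $\hat k_t(\xi)$ is analytic in $t$
and not identically zero. By \eqref{bessel}, for some constant $s_0>0$,
\begin{equation}\label{symbol}
S(\xi)\sim(1+|\xi|)^{-2\gamma},\qquad\big|1-s_0|\xi|^{2\gamma}S(\xi)\big|\le c(1+|\xi|)^{-1}.
\end{equation}

\begin{lemma}\label{sobolev}
If $g$ is smooth and supported in $\{|\bu|\le4\}$, then $\|g\|_*\le c\|g\|_{H^\gamma}$.
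\end{lemma}

\begin{proof}
By \eqref{bessel} and \eqref{symbol}, every derivative of $\hat k_t/S$ is $O((1+|\xi|)^\gamma)$.
Define Schwartz functions $m_t$ by $\hat m_t=\hat g\hat k_t/S$. Then $g=\int k_t*m_t\,dt$. For an
integer $l>2r+q/2$, the Cauchy--Schwarz inequality, Plancherel's theorem and the Leibniz rule give
\[
\int|m_t(\bv)|(1+|\bv|)^{2r}d\bv\le c\sum_{|\beta|\le l}\|\partial^\beta\hat m_t\|_{L^2}
\le c\sum_{|\beta|\le l}\|\bu^\beta g\|_{H^\gamma}\le c\|g\|_{H^\gamma}.
\]
The last step uses the support of $g$. Now apply \eqref{atomic}.
\end{proof}

The main purpose of this subsection is to improve Lemma~\ref{sobolev} by a logarithmic factor for
a random sum of bumps. Fix a smooth even function $\varphi\ge0$ supported in $\{|\bu|\le1/5\}$,
with integral $1$, and let $\psi=\varphi*\varphi$. For $0<h\le1/4$, let $\bu_1,\dots,\bu_n$ be the
points of $h\ZZ^q$ in $\{|\bu|\le1/4\}$, so that $n\sim h^{-q}$. The functions
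$\psi_j=\psi((\circ-\bu_j)/h)$ have disjoint supports and integral $h^q$.

\begin{prop}\label{gauss}
Let $g_1,\dots,g_n$ be independent standard Gaussian variables, and $\Psi=\sum_jg_j\psi_j$. Then
for all sufficiently small $h$,
\[
\EE\|\Psi\|_*\le\frac{ch^{-\gamma}}{\sqrt{\log(1/h)}}.
\]
\end{prop}

We need one more estimate. Let $b_t(\xi)=c(1+|\xi|)^\gamma\hat k_t(\xi)$, with $c$ chosen so that
$|b_t|\le1$. Let $p(\eta)=c(1+|\eta|)^{-q-1}$ be a probability density on $\RR^q$, and
$p_h(\xi)=h^qp(h\xi)$. For $\omega=(t,\bv)$ and $\omega'=(t',\bv')$ in
$U=[1/2,1]\times\{|\bv|\le2\}$, put
\[
C(\omega,\omega')=\int b_t(\xi)b_{t'}(\xi)e^{i\xi\cdot(\bv-\bv')}p_h(\xi)\,d\xi.
\]
This is a real, continuous, positive semidefinite kernel with $|C|\le1$. The next lemma is the
only place where $q\ge2$ is used.

\begin{lemma}\label{fourth}
With $\delta=1/(48(3q+1))$, we have
$\int_U\int_UC(\omega,\omega')^4d\omega\,d\omega'\le ch^{q+\delta}$.
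\end{lemma}

\begin{proof}
Extend the integration in $\bv-\bv'$ to $\RR^q$, and use Plancherel's theorem. The integral is
then at most
\[
c\int_{\RR^{3q}}\mathcal I(\xi)^2\prod_{j=1}^4p_h(\xi_j)\,d\xi_1d\xi_2d\xi_3,\qquad
\xi_4=-\xi_1-\xi_2-\xi_3,\qquad\mathcal I(\xi)=\int\prod_{j=1}^4b_t(\xi_j)\,dt.
\]
Since $p_h(\xi_4)\le ch^q$, it suffices to show that $\EE\,\mathcal I(\eta/h)^2\le ch^\delta$, where
$\eta=(\eta_1,\eta_2,\eta_3)$ has independent components with density $p$. Write
$\eta_4=-\eta_1-\eta_2-\eta_3$.

Call $\eta$ \emph{good} if the four numbers $|\eta_j|$ and the sixteen sums
$\pm|\eta_1|\pm|\eta_2|\pm|\eta_3|\pm|\eta_4|$ all have absolute value at least $\sqrt h$. For good
$\eta$, insert \eqref{bessel}, expand the product of cosines into exponentials, and integrate by
parts in $t$. This gives $|\mathcal I(\eta/h)|\le c\sqrt h$. Since $|\mathcal I|\le1$ always, it
remains to bound the probability that $\eta$ is not good.

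The function
\[
P(\eta)=\prod_{j=1}^4|\eta_j|^2\prod_{\pm}\big(\pm|\eta_1|\pm|\eta_2|\pm|\eta_3|\pm|\eta_4|\big)
\]
is even in each $|\eta_j|$, and hence is a homogeneous polynomial of degree $24$ on $\RR^{3q}$. It
is not identically zero: for $\eta=(e_1,e_1,e_2)$ the four lengths are $1,1,1,\sqrt5$. By the
sublevel set inequality for polynomials \cite{cw}, the set $\{|\eta|\le1:|P(\eta)|\le\epsilon\}$
has volume at most $c\epsilon^{1/24}$. If $\eta$ is not good, then
$|P(\eta)|\le c\sqrt h\,|\eta|^{23}$. So for $A\ge1$, the points with $|\eta|\le A$ that are not
good have volume at most $cA^{3q}h^{1/48}$. The density of $\eta$ is bounded, and $|\eta|>A$ with
probability at most $c/A$. Take $A=h^{-\delta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{gauss}]
Let $\varphi_h=h^{-q}\varphi(\circ/h)$ and $\Psi_0=\sum_jg_j\varphi((\circ-\bu_j)/h)$. Then
$\Psi=\varphi_h*\Psi_0$, and $\Psi_0$ is supported in $\{|\bu|\le1/2\}$. For a real continuous
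function $z$ on $U$, put
\[
\TT z=\varphi_h*\int_Uz(t,\bv)k_t(\circ-\bv)\,dt\,d\bv.
\]
This function is smooth and supported in $\{|\bu|\le4\}$. We have two estimates for it:
\begin{equation}\label{twobounds}
\|\TT z\|_*\le c\int_U|z|,\qquad
\|\TT z\|_*^2\le c\|\TT z\|_{H^\gamma}^2
\le ch^{-q}\int_U\int_Uz(\omega)z(\omega')C(\omega,\omega')\,d\omega\,d\omega'.
\end{equation}
The first follows from \eqref{atomic}. The second follows from Lemma~\ref{sobolev} and
$|\hat\varphi(h\xi)|^2\le ch^{-q}p_h(\xi)$.

\smallskip\noindent\emph{Step 1: a linear representation.}
Let $m_t=s_0\,k_t*(-\Delta)^\gamma\Psi_0$, where $(-\Delta)^\gamma$ has the multiplier
$|\xi|^{2\gamma}$, and let $m(t,\bv)=m_t(\bv)$. Then
\[
\Psi-\TT m=\varphi_h*\Big(\Psi_0-\int k_t*m_t\,dt\Big)
+\varphi_h*\int k_t*\big(m_t\mathbf 1_{\{|\bv|>2\}}\big)\,dt.
\]
By \eqref{symbol}, the first term has $H^\gamma$ norm at most $c\|\Psi_0\|_{H^{\gamma-1}}$. By
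\eqref{bessel}, and since $k_t$ is supported in the unit ball, the second has $H^\gamma$ norm at most
\[
c\sup_t\|m_t\|_{L^2(|\bv|>2)}\le c\|(-\Delta)^\gamma\Psi_0\|_{L^2(|\bu|>1)}
\le c\|\Psi_0\|_{L^1}\le c\|\Psi_0\|_{H^{\gamma-1}}.
\]
Here we used that, away from the origin, the convolution kernel of $(-\Delta)^\gamma$ is a constant
(possibly zero) times $|\bu|^{-q-2\gamma}$. Also,
$\EE\|\Psi_0\|_{H^{\gamma-1}}^2=n\|\varphi(\circ/h)\|_{H^{\gamma-1}}^2\le ch^{2-2\gamma}$. So
Lemma~\ref{sobolev} gives
\begin{equation}\label{linear}
\EE\|\Psi-\TT m\|_*\le ch^{1-\gamma}.
\end{equation}

\smallskip\noindent\emph{Step 2: the covariance of $m$.}
Let $\sigma$ be a finitely supported signed measure on $U$, and
$W(\xi)=\int b_t(\xi)e^{i\xi\cdot\bv}d\sigma(t,\bv)$. By Fourier inversion and the substitution
$\eta=h\xi$, the coefficient of $g_j$ in $\int m\,d\sigma$ is
$\int H(\eta)e^{-i\eta\cdot\bu_j/h}d\eta$, where $H$ does not depend on $j$ and
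\[
|H(\eta)|\le ch^{-\gamma}|\eta|^\gamma|\hat\varphi(\eta)|\,|W(\eta/h)|.
\]
The points $\bu_j/h$ are distinct elements of $\ZZ^q$. Bessel's inequality for the
$2\pi$-periodization of $H$, followed by the Cauchy--Schwarz inequality, gives
\[
\EE\Big(\int m\,d\sigma\Big)^2\le c\int|H(\eta)|^2(1+|\eta|)^{q+1}d\eta
\le ch^{-2\gamma}\int|W(\eta/h)|^2p(\eta)\,d\eta=ch^{-2\gamma}\iint C\,d\sigma\,d\sigma.
\]
Thus, for a suitable constant $c_1$, the centered Gaussian field $Z=c_1h^\gamma m$ on $U$ has a
covariance $C_0$ such that $C-C_0$ is positive semidefinite.

Pointwise products of positive semidefinite kernels are positive semidefinite (Schur's theorem).
Hence so is $(C^l-C_0^l)C=\sum_{j=0}^{l-1}C^{j+1}C_0^{l-1-j}(C-C_0)$, and its integral over
$U\times U$ is nonnegative. With $|C|\le1$ and Lemma~\ref{fourth}, we conclude that
\begin{equation}\label{schur}
\int_U\int_UC_0^lC\le\int_U\int_UC^{l+1}\le ch^{q+\delta},\qquad l=3,5,7,\dots.
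\end{equation}

\smallskip\noindent\emph{Step 3: a nonlinear representation.}
Let $\lambda=\sqrt{(\delta/2)\log(1/h)}$, where $h$ is so small that $\lambda\ge1$. Define
\[
\tilde Z(\omega)=\lambda^{-1}\sinh(\lambda Z(\omega))\exp\big(-\lambda^2C_0(\omega,\omega)/2\big).
\]
The formula for the exponential moments of Gaussian variables, with $|\sinh|\le\cosh$, gives
\[
\EE|\tilde Z(\omega)|\le\lambda^{-1},\qquad
\EE\tilde Z(\omega)\tilde Z(\omega')=\lambda^{-2}\sinh\big(\lambda^2C_0(\omega,\omega')\big),\qquad
\EE\tilde Z(\omega)Z(\omega')=C_0(\omega,\omega').
\]
So the covariance of $\tilde Z-Z$ is $\sum_{l=3,5,\dots}\lambda^{2l-2}C_0^l/l!$. We apply the first
estimate in \eqref{twobounds} to $\tilde Z$, and the second to $\tilde Z-Z$. By \eqref{schur},
\[
\EE\|\TT\tilde Z\|_*\le c/\lambda,\qquad
\EE\|\TT(\tilde Z-Z)\|_*^2\le ce^{\lambda^2}h^\delta=ch^{\delta/2}.
\]
Therefore $\EE\|\TT m\|_*\le ch^{-\gamma}(\lambda^{-1}+h^{\delta/4})$. Together with \eqref{linear},
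this proves the proposition.
\end{proof}

\subsection{Proofs of Theorem~\ref{loglower} and Corollary~\ref{balls}}\label{lowersect}

Both results follow from the next statement.

\begin{prop}\label{flat}
Let $q\ge2$, $r\ge0$, $N\ge2$. There is a probability measure $\tau$ on the unit ball of $\RR^q$,
with density at most $c$, such that $[\tau-\nu]\ge c_1\sqrt{\log N}\,N^{-\gamma/q}$ for every
signed measure $\nu$ supported on at most $N$ points of $\RR^q$.
\end{prop}

\begin{proof}
Choose $h\sim N^{-1/q}$ so small that Proposition~\ref{gauss} applies and $n\ge16N$. By the
Gilbert--Varshamov bound, there is $\Sigma\subset\{0,1\}^n$ with $\log|\Sigma|\ge n/8$ whose
elements differ pairwise in at least $n/4$ places. For $\sigma\in\Sigma$, let $\tau_\sigma$ have
density $1+\sigma_j$ on the support of $\psi_j$, and density $1$ on the rest of the unit ball.

Suppose that $\epsilon>0$, and that for each $\sigma$ some $\nu_\sigma$ supported on at most $N$
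points satisfies $[\tau_\sigma-\nu_\sigma]\le\epsilon$. Let
$z_\sigma=(\int\psi_j\,d(\tau_\sigma-\nu_\sigma))_{j\le n}$. Its $j$-th coordinate is
$(1+\sigma_j)h^q$ for all but at most $N$ indices. Hence
$|z_\sigma-z_{\sigma'}|\ge h^q\sqrt{n/4-2N}\ge h^q\sqrt{n/8}$ for $\sigma\ne\sigma'$.

Sudakov's inequality \cite[Theorem~3.18]{lt} states that
$\EE\max_\sigma g\cdot z_\sigma\ge c\sqrt{\log|\Sigma|}\,\min_{\sigma\ne\sigma'}|z_\sigma-z_{\sigma'}|$
for $g=(g_1,\dots,g_n)$. Here the right side is at least $cnh^q\ge c_1$. On the other hand,
$g\cdot z_\sigma=\int\Psi\,d(\tau_\sigma-\nu_\sigma)\le\epsilon\|\Psi\|_*$. Proposition~\ref{gauss}
now forces $\epsilon\ge ch^\gamma\sqrt{\log(1/h)}$. So one of the measures $\tau_\sigma$ satisfies
the required lower bound. Its mass is $\sim1$, and we normalize it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{loglower}]
The stereographic map
\[
\Phi(\bu)=\Big(\sqrt{1-\zeta^2}\,\frac{2\bu}{1+|\bu|^2},\
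\sqrt{1-\zeta^2}\,\frac{1-|\bu|^2}{1+|\bu|^2},\ \zeta\Big)
\]
is a diffeomorphism of $\RR^q$ onto $\YY_\zeta$ with one point $y_\infty$ removed. Since
$\zeta\ne0$, the coordinates of $(1+|\bu|^2)\Phi(\bu)$ form a basis of the space spanned by $1$,
$|\bu|^2$ and the linear functions. So for each $(t,\bv)$ there is $x\in\RR^{q+2}$ with
\[
(1+|\bu|^2)\,x\cdot\Phi(\bu)=t^2-|\bu-\bv|^2\quad(\bu\in\RR^q),\qquad0<|x|\le c(1+|\bv|)^2.
\]
Letting $|\bu|\to\infty$, we see that $x\cdot y_\infty=-1$.

For a measure $\nu$ on $\YY_\zeta$, let $\nu^\flat$ be its pull-back under $\Phi$ multiplied by
$(1+|\bu|^2)^{-r}$. Then $\int k_t(\bu-\bv)\,d\nu^\flat(\bu)=|x|^r\,G\nu(x/|x|)$, and hence
$[\nu^\flat]\le c\|G\nu\|_{\Sph^{q+1}}$. If $\nu$ is supported on at most $N$ points, so is
$\nu^\flat$. Let $\tau$ be the measure on $\Phi(\{|\bu|\le1\})$ for which $\tau^\flat$ is the
measure in Proposition~\ref{flat}. It has bounded density and mass $\sim1$. Normalizing it
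completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{balls}]
The upper bound is \eqref{mwwbd}. For the lower bound we use the usual halving argument
\cite{mww}. Let $\tau$ be the measure in Proposition~\ref{flat} for $r=0$. By the
Vapnik--Chervonenkis theorem, the empirical measure of $2^kN$ independent samples from $\tau$
converges to $\tau$ uniformly on balls as $k\to\infty$. The samples are almost surely distinct.

Any set of $2m$ points lies in a ball. So an optimal coloring can be balanced by changing at most
$\disc_q(2m)/2$ signs, and its discrepancy is then at most $2\disc_q(2m)$. Keeping one color class
changes the empirical measure of every ball by at most $2\disc_q(2m)/(2m)$. Halving $k$ times and
letting $k\to\infty$, we get
\[
c\sqrt{\log N}\,N^{-\frac12-\frac1{2q}}\le\sum_{j\ge1}\frac{\disc_q(2^jN)}{2^jN}.
\]
By \eqref{mwwbd}, there is $j_0$ independent of $N$ such that the terms with $j>j_0$ contribute at
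most half of the left side. The other terms add up to at most $\disc_q(2^{j_0}N)/N$. Thus
$\disc_q(2^{j_0}N)\ge cN^{1/2-1/(2q)}\sqrt{\log N}$ for all $N\ge2$. Since $\disc_q$ is
non-decreasing and at least $1$, the corollary follows.
\end{proof}

\section{Conclusions}

Theorem~\ref{main} improves the general bound for shallow $G$-networks, and Theorem~\ref{sharp}
shows that its first part is exact for $F(t)=t^{-u}$, $u\ge R-r$, and integers $0\le\kappa<q$. The
factor $\sqrt{\log N}$ depends on where the error is measured. For two-sided kernels it is absent
on the set carrying the measure. For ReLU networks, one additional ambient dimension can be enough
to force it (Corollary~\ref{oos}). The same mechanism determines the combinatorial discrepancy of
balls.

Some questions remain open. Unlike \cite{mm}, we have not followed the dependence of the constants
on the dimensions. Our lower bounds concern networks whose weights lie in $\YY$. Finally, the
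measure in Theorem~\ref{loglower} depends on $N$, and the argument does not decide whether the
logarithm is needed for the uniform measure itself.

\end{document}
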